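# Numerical Moreau Decomposition of a Convex Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a convex function $f:R^n\to R$ with Lipschitz constant $L$ and a tolerance $\epsilon$, we seek a closed convex cone $C$ such that $f$ is constant to within $\epsilon$ on the unit ball of $C$ and is sufficiently nonconstant on the polar cone beyond a radius $\gamma$, called the gap. Let $\kappa=L/\epsilon$. For $n\ge3$ and $\kappa\ge60$, we show that the smallest gap that can be guaranteed is of order $\kappa\log n$. For even functions, it is of order $\bar\kappa\log(2n/\bar\kappa^2)$, where $\bar\kappa=\min\{\kappa,\sqrt n\}$. If $C$ must be a subspace, the corresponding gaps are infinite and of order $\sqrt n$. The results concern the existence of $C$, not the cost of computing it.

**Key Words.** Convex functions, cone of directions of constancy, polar cones, numerical rank, twisted Hilbert spaces.

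## 1. Introduction

For a convex function $f:R^n\to R$, the *cone of directions of constancy* at the origin is

$$D_f=\{d:\ f\text{ is constant on }[0,\alpha d]\text{ for some }\alpha>0\}.$$

This cone enters the optimality conditions of convex programs that lack a constraint qualification (Ref. 1). For faithfully convex $f$, it is a subspace and can be calculated (Ref. 2). Since $D_f$ depends discontinuously on $f$, Lamoureux and Wolkowicz (Ref. 3) replaced it by a numerical version. They split the space into two orthogonal subspaces, one of almost constancy and one of nonconstancy. They also observed that subspaces miss one-sided behavior: for $f(x)=\max\{x,0\}^2$, their method returns $\{0\}$, although $D_f$ is a half-line.

A closed convex cone $C$ and its polar $C^\circ$ also split every vector into two orthogonal parts, by Moreau's theorem (Ref. 4). In this paper, we ask how well a convex function can be decomposed by such a pair.

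Let $|\cdot|$ be the Euclidean norm and $B$ its unit ball. Fix a subgradient $g$ of $f$ at $0$, taking $g=0$ if $0$ minimizes $f$. Set

$$\phi(x)=\max\{f(x)-f(0),\,-\langle g,x\rangle\},\qquad K=\{x:\phi(x)\le\epsilon\}.\tag{1}$$

The function $\phi$ is convex, and $|f(x)-f(0)|\le\phi(x)$. For differentiable $f$, it vanishes at $x$ exactly when $f$ is constant on $[0,x]$. We say that a closed convex cone $C$ *decomposes $f$ with gap $\gamma$* if

$$C\cap B\subset K,\qquad C^\circ\cap K\subset\gamma B.\tag{2}$$

We require almost constancy on the whole unit ball of $C$, whereas Ref. 3 uses the convex hull of an orthonormal basis and its negative.

For subspaces, (2) is a classical problem about widths (Ref. 5). If $f$ is even, the principal axes of John's ellipsoid (Ref. 6) give the gap $\sqrt n$. This order cannot be improved even when $L/\epsilon=2$. If $f$ is not even, there may be no finite gap. Both obstructions are recalled in Section 4.

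For cones, let $\Gamma(n,\kappa)$ be the infimum of the gaps that can be guaranteed for all convex functions with Lipschitz constant $\kappa\epsilon$. Define $\Gamma_e(n,\kappa)$ in the same way for even functions. We prove that, for $n\ge3$ and $\kappa\ge60$,

$$\Gamma(n,\kappa)\asymp\kappa\log n,\qquad \Gamma_e(n,\kappa)\asymp\bar\kappa\log\frac{2n}{\bar\kappa^2},\qquad \bar\kappa=\min\{\kappa,\sqrt n\},\tag{3}$$

where $\asymp$ denotes equality up to absolute constant factors (see Corollary 2.1 and Theorem 3.1). Thus, for fixed $\kappa$, cones reduce the gap from $\sqrt n$ to $\log n$ even when $f$ has no one-sided behavior. We have not found this question in the literature.

The proof rests on an alternative. Either a single vector determines a good cone, or there is an almost linear map which acts as a projection onto the long directions of $K$. The logarithm is the price of making this map linear. Such maps belong to the theory of twisted Hilbert spaces. Our linearization follows the arguments of Enflo, Lindenstrauss, and Pisier (Ref. 7) and Maurey (Ref. 8), and our extremal functions are built from the map of Kalton and Peck (Ref. 9). Kalton obtained a logarithm of the same origin in the stability of isometries (Ref. 10).

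The cone is constructed in Section 2, and the lower bounds are proved in Section 3. We make no claim that the construction can be carried out efficiently.

## 2. Construction

In this section, $K$ is any closed convex set with $B\subset\kappa K$, where $\kappa\ge1$. The set (1) has this property if $f$ has Lipschitz constant $\kappa\epsilon$ on $B$. Let $N$ be the gauge of $K$, so that $N(x)\le\kappa|x|$. The polar

$$K^\circ=\{y:\langle x,y\rangle\le1\text{ for all }x\in K\}$$

is compact. If $K_1,K_2$ are closed convex sets containing $0$ and one of their polars is compact, the bipolar theorem gives

$$(K_1\cap K_2)^\circ\subset K_1^\circ+K_2^\circ.\tag{4}$$

A *pivot of level $a$* is a unit vector in $\frac12K\cap(-aK^\circ)$. We first show that the Bishop–Phelps cone (Ref. 11) of a pivot solves the problem.

**Lemma 2.1.** Let $w$ be a pivot of level $a$, and set

$$C_w=\{x:N(x)\le\langle w,x\rangle\}.$$

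Then $C_w\cap B\subset K$, and $\operatorname{dist}(x,C_w)\le2a+2$ for all $x\in K$.

**Proof.** The inclusion holds because $|w|=1$. If $x\in K$ and $y=x+(2a+2)w$, then $N(y)\le a+2\le\langle w,y\rangle$. □

**Lemma 2.2.** Suppose that $a\ge32$ and that there is no pivot of level $a$. Then there is a positively homogeneous map $p:R^n\to R^n$ such that

$$N(p(x))\le|x|/a\qquad\text{for all }x,\tag{5}$$

$$\Big|\sum p(x_i)\Big|\le(8/a)\sum|x_i|\qquad\text{whenever }\sum x_i=0,\tag{6}$$

$$|x+p(-x)|\le4+8|x|/a\qquad\text{for all }x\in K.\tag{7}$$

**Proof.** The convex set $\frac12K\cap(-aK^\circ)$ contains $0$ and no unit vector, so it lies in $B$. By (4), $B\subset2K^\circ-K/a$. We can therefore choose positively homogeneous maps $p,q$ with

$$x=p(x)-q(x),\qquad p(x)\in(|x|/a)K,\qquad q(x)\in2|x|K^\circ.$$

This gives (5). We claim that, for $s,t>0$,

$$|z|\le4s+2t/a\qquad\text{for all }z\in sK\cap tK^\circ.\tag{8}$$

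Indeed, the vector $y=p(z)+p(-z)=q(z)+q(-z)$ lies in both $(2|z|/a)K$ and $4|z|K^\circ$. Hence $|y|^2\le8|z|^2/a\le|z|^2/4$. Taking the inner product of $z=p(z)+q(-z)-y$ with $z$, we get

$$|z|^2\le t|z|/a+2s|z|+|z|^2/2,$$

which is (8).

If $\sum x_i=0$ and $r=\sum|x_i|$, then $\sum p(x_i)=\sum q(x_i)$ lies in $(r/a)K\cap2rK^\circ$. Thus (8) gives (6). If $x\in K$, then $x+p(-x)=q(-x)$ lies in $(1+|x|/a)K\cap2|x|K^\circ$, and (8) gives (7). □

To linearize $p$, put

$$\sigma(n,\kappa)=\sum_{j=0}^{k}\min\{2^{j/2},\kappa\},\qquad k=\lceil\log_2 8n\rceil.\tag{9}$$

The next lemma combines the methods of Refs. 7 and 8 with a reduction to $O(n)$ vectors, an idea due to Tomczak-Jaegermann (Ref. 12). We give the proof because we need the dependence on $\kappa$.

For the reduction, we use a theorem of Batson, Spielman, and Srivastava (Ref. 13, Theorem 3.1, with $d=4$). If $\Sigma=\sum z_iz_i^t$ is a finite sum with $z_i\in R^r$, then there are weights $s_i\ge0$, at most $4r$ of them nonzero, such that $\Sigma\preceq\sum s_iz_iz_i^t\preceq9\Sigma$.

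**Lemma 2.3.** Let $\|\cdot\|$ be a norm on $R^n$ with $|y|\le\|y\|\le\kappa|y|$. Let $F:R^n\to R^n$ be odd and positively homogeneous, with

$$\Big\|\sum F(x_i)\Big\|\le\delta\sum|x_i|\qquad\text{whenever }\sum x_i=0.$$

Then there is a matrix $T$ such that $\|F(x)-Tx\|\le10\,\sigma(n,\kappa)\,\delta|x|$ for all $x$.

**Proof.** Assume that $\delta=1$, write $\sigma=\sigma(n,\kappa)$, and let $\|\cdot\|_*$ be the dual norm. Then $\|u\|_*\le|u|\le\kappa\|u\|_*$.

*Step 1. Transposition.* For fixed $u$, set

$$\rho(x)=\inf\Big\{\sum\big(\|u\|_*|x_i|+\langle u,F(x_i)\rangle\big):\ \sum x_i=x\Big\}.$$

The expression being minimized is nonnegative when $\sum x_i=0$. Appending $-x$ to a family shows that $\rho(x)$ is finite. Since $\rho$ is sublinear, it dominates a linear functional $\langle G(u),\cdot\rangle$. Applying this at $x$ and $-x$ gives

$$|\langle u,F(x)\rangle-\langle G(u),x\rangle|\le\|u\|_*|x|.$$

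We may choose $G$ odd and positively homogeneous. The seminorm

$$\omega(u,v)=\sup_{|x|=1}|\langle u,F(x)\rangle-\langle v,x\rangle|$$

satisfies $\omega(0,v)=|v|$ and $\omega(u,G(u))\le\|u\|_*$. Consequently,

$$|G(u)+G(u')-G(u+u')|\le2(\|u\|_*+\|u'\|_*).\tag{10}$$

*Step 2. Random sums.* Take vectors $u_1,\dots,u_{2^k}$ and independent random signs $\xi_i$. Write $U_I=\sum_{i\in I}\xi_iu_i$ and $t_j=\min\{2^{j/2},\kappa\}$. If $I$ has $2^j$ elements, the triangle inequality and comparison with the Euclidean norm give

$$E\|U_I\|_*^2\le t_j^2\sum_{i\in I}\|u_i\|_*^2.$$

For a dyadic interval $I$ with halves $I',I''$ of length $2^j$, set $\Delta_I=G(U_{I'})+G(U_{I''})-G(U_I)$. By (10),

$$E|\Delta_I|^2\le8t_j^2\sum_{i\in I}\|u_i\|_*^2.$$

For fixed $j$, the $\Delta_I$ are independent and have mean zero, so their second moments add. Also, $\sum\xi_iG(u_i)=G(\sum\xi_iu_i)+\sum_I\Delta_I$. Since $t_k+\sqrt8\sum_{j<k}t_j\le3\sigma$, the triangle inequality in $L_2$ yields

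$$E\,\omega\Big(\sum\xi_iu_i,\sum\xi_iG(u_i)\Big)^2\le9\sigma^2\sum\|u_i\|_*^2.\tag{11}$$

By conditioning on absolute values, (11) also holds for independent standard Gaussian $\xi_i$.

*Step 3. Best linear approximation.* Now take any finite spanning family $u_i$ with $\|u_i\|_*=1$. Let $S$ minimize $d=\max_i|G(u_i)-Su_i|$, and put $r_i=G(u_i)-Su_i$. We show that $d\le9\sigma$, and may assume that $d>0$.

By optimality, there are convex weights $\mu_i$, supported where $|r_i|=d$, such that $\sum\mu_ir_iu_i^t=0$. With $z_i=(u_i,r_i)\in R^{2n}$, the matrix $\Sigma=\sum\mu_iz_iz_i^t$ is therefore block diagonal. By Ref. 13, there are weights $s_i\ge0$, supported on at most $8n$ of the same indices, such that

$$\Sigma\preceq\Sigma'=\sum s_iz_iz_i^t\preceq9\Sigma.$$

Taking traces of the lower diagonal blocks gives $\sum s_i\le9$.

The Gaussian vector $Z=\sum\xi_i\sqrt{s_i}\,z_i$ has covariance $\Sigma'\succeq\operatorname{diag}(0,\sum\mu_ir_ir_i^t)$. It thus has the law of $(0,V)+Z'$, where $V$ and $Z'$ are independent and centered, and $E|V|^2=d^2$. Apply Jensen's inequality to the seminorm $\omega'(u,r)=\omega(u,r+Su)$, and then use (11):

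$$d^2=E\,\omega'(0,V)^2\le E\,\omega'(Z)^2\le9\sigma^2\sum s_i\le81\sigma^2.$$

By compactness, a single $S$ satisfies $|G(u)-Su|\le9\sigma\|u\|_*$ for all $u$. Then $\omega(u,Su)\le10\sigma\|u\|_*$, so we may take $T=S^t$. □

Let $0<\theta<1$ be given.

**Construction 2.1**

*Initialization.* If $K=-K$, set $\|y\|=\max\{|y|,N(y)\}$ and $\tau=\sigma(n,\kappa)$. Otherwise, set $\|y\|=|y|$ and $\tau=\kappa\,\sigma(n,1)$. Put $a=200\tau/\theta$.

*Case (I).* If there is a pivot $w$ of level $a$, set $C=C_w$.

*Case (II).* If there is none, take $p$ from Lemma 2.2. Apply Lemma 2.3 to $F(x)=\frac12(p(x)-p(-x))$, with $\delta=8/a$, to obtain $T$. Let $C$ be the span of the left singular vectors of $T$ with singular value at least $\theta/2$.

**Theorem 2.1.** Let $K$ be closed and convex, with $B\subset\kappa K$ and $\kappa\ge1$. The construction gives a closed convex cone $C$ with $C\cap B\subset K$. Moreover, for all $x\in K$,

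$$\operatorname{dist}(x,C)\le\begin{cases}402\,\tau/\theta,&\text{in Case (I)},\\ 4+\theta|x|,&\text{in Case (II)}.\end{cases}\tag{12}$$

**Proof.** Case (I) follows from Lemma 2.1. In Case (II), inequality (5) shows that (6) remains true with $\|\cdot\|$ on the left. Hence $F$ satisfies the hypothesis of Lemma 2.3, and

$$\|F(x)-p(x)\|=\tfrac12\|p(x)+p(-x)\|\le8|x|/a.$$

When $\|\cdot\|$ is Euclidean, we use Lemma 2.3 with parameter $1$ and then the bound $N\le\kappa|\cdot|$. With either choice of norm, we obtain

$$\max\{|Tx-p(x)|,\ N(Tx-p(x))\}\le88\tau|x|/a.\tag{13}$$

By (5) and (13), $N(Tx)\le\theta|x|/2$. Every point of $C\cap B$ equals $Tx$ for some $x$ with $|x|\le2/\theta$, and so it lies in $K$.

If $x\in K$, then (7) and (13), the latter applied at $-x$, give

$$|x-Tx|\le4+96\tau|x|/a\le4+\theta|x|/2.$$

Since $\operatorname{dist}(Tx,C)\le\theta|x|/2$, this proves (12). □

For small $\theta$, the theorem shows that every sufficiently long vector of $K$ makes a small angle with $C$. We now return to the function $f$.

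**Corollary 2.1.** Let $f$ be convex, with Lipschitz constant $\kappa\epsilon$ on $B$, where $\kappa\ge1$. Then some closed convex cone $C$ decomposes $f$ with gap $\gamma=O(\kappa\log2n)$. If $f$ is even, we can take $\gamma=O(\bar\kappa\log(2n/\bar\kappa^2))$. In particular,

$$|f(x)-f(0)|\le\epsilon\qquad\text{for }x\in C\cap B,$$

$$\phi(x)\ge\epsilon|x|/\gamma\qquad\text{for }x\in C^\circ,\ |x|\ge\gamma.$$

**Proof.** Take $\theta=1/2$. For $x\in C^\circ$, we have $\operatorname{dist}(x,C)=|x|$, so (12) gives (2) with $\gamma=804\tau$. The last inequality then follows from the convexity of $\phi$.

Always, $\tau\le\kappa(k+1)$. If $f$ is even, then $K=-K$ and $\tau=\sigma(n,\kappa)\le16\sqrt n$. If also $\kappa\le\sqrt n$, the terms of (9) with $2^{j/2}\le\kappa$ sum to at most $4\kappa$. There are at most $\log_2(32n/\kappa^2)$ other terms, each equal to $\kappa$. □

## 3. Gap Analysis

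We now show that both bounds have the right order. By scaling $f$, we take $\epsilon=1$. The first lemma describes functions for which a cone with small gap would have to be the graph of a linear map, although no such graph is admissible.

**Lemma 3.1.** Let $h$ be a nonnegative sublinear function with Lipschitz constant $L$ on an orthogonal sum $X\oplus Y$, and let $M>0$. Suppose that:

(a) $|y|\le0.6$ whenever $(x,y)\in B$ and $h(x,y)\le1$;

(b) for each unit $x\in X$, there is $y$ with $|y|\le M/2$ and $h(Mx,y)\le1$;

(c) no linear $T:X\to Y$ satisfies $h(x,Tx)\le\frac32|x|$ for all $x$.

Then there is a differentiable convex function $f$ with Lipschitz constant $L$ for which every decomposition has gap at least $M/2$. This function is minimized at $0$, and it is even if $h$ is even.

**Proof.** Let $f(z)=\min_{z'}\{h(z')+|z-z'|^2/(2\alpha)\}$ be the Moreau envelope of $h$. It has the stated regularity and symmetry, it is nonnegative, and $h-\alpha L^2/2\le f\le h$. For small $\alpha>0$,

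$$\{h\le1\}\subset K\subset\{h\le1.01\}.$$

Let $C$ satisfy (2), with $\gamma>0$. By (a), unit vectors of $C$ have $|y|\le0.606$. Hence all $(x,y)\in C$ satisfy

$$|y|\le|x|,\qquad h(x,y)\le1.01\sqrt2\,|x|\le\tfrac32|x|.\tag{14}$$

Suppose that $C$ projects onto $X$. If $(x,y)$ and $(-x,y')$ lie in $C$, then so does $(0,y+y')$, and (14) gives $y'=-y$. Thus $C$ is the graph of an odd map. This map is additive and positively homogeneous, and so linear. This contradicts (c) and (14).

The projection of $C$ is therefore a proper convex cone in $X$. Choose a unit vector $x_0$ in its polar. By (2) and (4), $B\subset C+\gamma K^\circ$, so there is $(x,y)\in C$ with $(x_0-x,-y)\in\gamma K^\circ$. Since $\langle x_0,x\rangle\le0$,

$$|x_0-x|\ge\max\{1,|x|\}\ge\max\{1,|y|\}.$$

Pair $(x_0-x,-y)$ with the point of $K$ which (b) provides in the direction of $x_0-x$. This gives

$$\gamma\ge M|x_0-x|-(M/2)|y|\ge M/2.\qquad\square$$

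If (a) holds with $1/2$ in place of $0.6$ and $L\ge4$, we can append a coordinate $s$ to $Y$ and replace $h$ by $\max\{h,4|s|\}$. The hypotheses are preserved, so the parity of $n$ will not matter.

We next recall the Kalton–Peck map (Ref. 9), in a truncated form. For $\lambda\ge1$ and $\psi\ge0$, define the nonlinear map $\Omega:R^m\to R^m$ by

$$(\Omega x)_i=x_i\min\Big\{\psi,\ \log^+\frac{|x|}{\lambda|x_i|}\Big\},$$

with value $0$ when $x_i=0$. Then $|\Omega x|\le\psi|x|$. For unit vectors $x,u$, the inequality $|\log t|\le(t+1/t)/2$ gives

$$|\langle u,\Omega x\rangle-\langle x,\Omega u\rangle|\le\sum_{x_iu_i\ne0}|x_iu_i|\,\big|\log|x_i/u_i|\big|\le1.$$

It follows that the seminorm

$$\nu(x,y)=\sup_{|u|=1}|\langle u,y\rangle-\langle x,\Omega u\rangle|$$

satisfies

$$\big|\nu(x,y)-|y|\big|\le\psi|x|,\qquad \nu(x,\Omega x+z)\le|x|+|z|.\tag{15}$$

For even functions, we need a correction of $\Omega x$ that satisfies two coordinatewise bounds. We find it by the iteration of Lyubarskii and Vershynin (Ref. 14).

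**Lemma 3.2.** There is an absolute constant $R_0\ge e$ with the following property. Suppose that $\lambda\ge1$, $R=\sqrt m/\lambda\ge R_0$, and $\psi=\frac12\log R$. Then there is an orthogonal $m\times m$ matrix $H$ such that, for each unit vector $x$, some $y$ satisfies

$$|y-\Omega x|\le\tfrac12,\qquad \lambda\|y\|_\infty\le1,\qquad \lambda\|H(y-\psi x)\|_\infty\le1.\tag{16}$$

**Proof.** Put $s=\lceil m/R\rceil$ and $\eta=1/(4\psi)\le1/2$, so that $\lambda^2\le s\le2m/R$. We first choose $H$ so that all its $s\times s$ submatrices have norm at most $\eta$.

For a uniformly random orthogonal $H$ and fixed unit vectors $u,v$, the spherical cap estimate (Ref. 15) gives

$$\Pr(|\langle u,Hv\rangle|>\eta/2)\le2e^{-m\eta^2/8}.$$

The unit sphere of $R^s$ has a $1/4$-net with at most $9^s$ points. The norm of a matrix is at most twice the largest absolute value of its bilinear form on this net. Since $\binom ms\le(eR)^s$, the probability of failure is at most

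$$2\exp\Big[m\Big(\frac{4\log(9eR)}{R}-\frac1{32\log^2R}\Big)\Big].$$

As $m\ge R^2$, this is less than $1$ when $R_0$ is large.

Now let $v_0=\psi x-\Omega x$, so that $|v_0|\le\psi$. Its $i$th coordinate vanishes unless $|x_i|>1/(\lambda\sqrt R)$. Thus it has at most $\lambda^2R\le s$ nonzero coordinates. Write successively

$$Hv_{j-1}=v_j+b_j\quad(j\text{ odd}),\qquad H^tv_{j-1}=v_j+b_j\quad(j\text{ even}),$$

where $v_j$ retains the $s$ coordinates of largest absolute value. Then

$$|v_j|\le\eta|v_{j-1}|,\qquad |b_j|\le|v_{j-1}|,\qquad \|b_j\|_\infty\le|v_j|/\sqrt s,$$

and $\sum_{j\ge1}|v_j|\le2\eta\psi=1/2$.

Set $z=b_2+b_4+\cdots$. Then $H(v_0-z)=b_1+b_3+\cdots$. Hence $|z|\le1/2$, and both $\|z\|_\infty$ and $\|H(v_0-z)\|_\infty$ are at most $1/(2\lambda)$. Since $\|\Omega x\|_\infty\le1/(e\lambda)$, the vector $y=\Omega x+z$ satisfies (16). □

**Theorem 3.1.** Let $n\ge3$, $\kappa\ge60$, and $\epsilon=1$.

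(i) There is a differentiable convex function on $R^n$, with Lipschitz constant at most $\kappa$ and minimized at $0$, for which every decomposition has gap at least $(\kappa\log n)/240$.

(ii) There is an even, differentiable convex function on $R^n$, with Lipschitz constant at most $\kappa$, for which every decomposition has gap at least $c\,\bar\kappa\log(2n/\bar\kappa^2)$. Here, $c>0$ is an absolute constant.

**Proof.** (i) Take $m=\lfloor(n-1)/2\rfloor$, $\lambda=1$, and $\psi=\frac12\log m$. Set $\Lambda=1+\psi$ and $\nu_1(x,y)=\max\{|x|,\nu(x,y)\}$. We claim that, for any matrix $S$,

$$\nu_1(x,Sx)\le d|x|\ \text{ for all }x\quad\Longrightarrow\quad d\ge\Lambda/3.\tag{17}$$

Indeed, the hypothesis gives $d\ge1$ and $|S^tu-\Omega u|\le d$ for all unit $u$. The map $\Omega$ vanishes at the coordinate vectors, so each column of $S^t$ has length at most $d$. Averaging over signs gives a vector $u=(\pm1,\dots,\pm1)/\sqrt m$ with $|S^tu|\le d$. For this vector, $\Omega u=\psi u$. Hence $\psi\le2d$, which proves (17).

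Put $\mu=\kappa/12\ge5$ and $M=\mu\Lambda/5\ge\Lambda$. With $x\in X=R^m$ and $(y,t)\in Y=R^m\times R$, define

$$h(x,y,t)=\max\big\{8t,\ \mu\big(\nu_1(x/M,8y)-8t\big)\big\}.$$

This function is nonnegative and sublinear. By (15), it is at most $5|x|+8\mu|y|+8\mu|t|$, so its Lipschitz constant is at most $12\mu=\kappa$.

At a point of $B$ where $h\le1$, we have $|t|\le1/8$ and

$$8|y|\le8t+1/\mu+\psi/M\le11/5.$$

Thus (a) holds with $1/2$. For unit $x$, (15) gives $h(Mx,\Omega x/8,1/8)=1$. Also, $|(\Omega x/8,1/8)|\le\Lambda/8\le M/2$, which proves (b).

Suppose that a linear map $x\mapsto(Tx,\ell(x))$ violates (c). Averaging the second term of $h$ at $x$ and $-x$ eliminates $\ell$ and gives

$$\nu_1(x,8MTx)\le\frac{3M}{2\mu}|x|=0.3\Lambda|x|,$$

contrary to (17). By Lemma 3.1, the gap is at least $M/2=\kappa\Lambda/120$. Finally, $\Lambda\ge\frac12\log n$, since $n\le4m$.

(ii) Take $m=\lfloor n/2\rfloor$. If $m<25R_0^2$, then $\bar\kappa\log(2n/\bar\kappa^2)$ is bounded by an absolute constant. In this case, take a Moreau envelope of $2|x|$ with small parameter. It admits only $C=\{0\}$, and the gap is at least $1/2$.

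Otherwise, let $\lambda=\min\{\kappa/5,\sqrt m/R_0\}\ge5$, and take $R,\psi,H$ from Lemma 3.2. With $X=Y=R^m$ and $M=\lambda\psi/10$, define

$$\nu_2(x,y)=\max\{\nu(x,y),\ \lambda\|y\|_\infty,\ \lambda\|H(y-\psi x)\|_\infty\},$$

$$h(x,y)=\nu_2\big(x/(2M),\,4y\big).$$

This seminorm is at most $5|x|+4\lambda|y|$, so its Lipschitz constant is at most $5\lambda\le\kappa$.

At a point of $B$ where $h\le1$, (15) gives $4|y|\le1+5/\lambda\le2$. Thus (a) holds with $1/2$. For unit $x$ and $y$ as in (16), we have $\nu_2(x,y)\le2$. Hence $h(Mx,y/8)\le1$, while $|y|/8\le(\psi+\frac12)/8\le M/2$. This proves (b).

If $T$ violates (c), then $S=8MT$ satisfies $\nu_2(x,Sx)\le0.3\lambda\psi|x|$. Every row of $S$ and of $H(S-\psi I)$ then has length at most $0.3\psi$. In the Frobenius norm,

$$\psi\sqrt m\le\|S\|_F+\|S-\psi I\|_F\le0.6\,\psi\sqrt m,$$

which is impossible.

By Lemma 3.1, the gap is at least $M/2=(\lambda\log R^2)/80$. Since $m\ge n/3$, the number $\lambda$ is at least a constant multiple of $\bar\kappa$. Moreover,

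$$R^2=\max\{25m/\kappa^2,\ R_0^2\}\ge2n/\bar\kappa^2.\qquad\square$$

Together, Corollary 2.1 and Theorem 3.1 prove (3).

## 4. Examples

We finish by comparing cones with subspaces on two functions with Lipschitz constant $2$. We take $\epsilon=1$.

**Example 4.1.** Let $f(x)=2\max\{x_1,0\}$, so that $K=\{x:x_1\le1/2\}$. A subspace $P$ with $P\cap B\subset K$ must be proper. Then $P^\perp$ contains a line, and at least half of this line lies in $K$. Thus no subspace gives a finite gap. The cone $C=D_f=\{x:x_1\le0\}$ gives the gap $1/2$.

**Example 4.2.** Let $f(x)=2\|x\|_\infty$, so that $K=[-\frac12,\frac12]^n$. If $P$ is a subspace with $P\cap B\subset K$, then each coordinate vector has a projection of length at most $1/2$ onto $P$. Summing the squares gives $\dim P\le n/4$. A vertex of the polytope $P^\perp\cap K$ therefore has at least $3n/4$ coordinates equal to $\pm1/2$. Hence every subspace has gap at least $\sqrt{3n}/4$.

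For $n\ge16$, let $w$ have its first $16$ coordinates equal to $1/4$ and the others equal to $0$. This is a pivot of level $2$. By Lemma 2.1, the polyhedral cone

$$C=\{x:\ 8\|x\|_\infty\le x_1+\cdots+x_{16}\}$$

decomposes $f$ with gap $6$, independently of $n$.
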